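# Outer Diversity of Single-Crossing Domains: Sharp Asymptotic Bounds and the Typical Case

Claude

*Autonomous unpublished manuscript*

> **Abstract:** All maximal single-crossing domains over $m$ candidates have the same size and the same inner diversity. We ask which of them have the highest and the lowest *outer* diversity, and we answer this for $m\to\infty$. Their outer diversities, multiplied by $\sqrt m$, fill in the limit exactly the interval from $\frac{\pi+2}{3\sqrt{2\pi}}$ to $\frac{8}{3\sqrt{2\pi}}$, and we characterize the sequences of domains that approach either end. The domain traced by bubble sort approaches the upper end, whereas almost all maximal single-crossing domains approach the lower one. Domains from the standard, nonuniform sampler stay away from both ends with high probability. For domains single-crossing on a product of $k$ trees, with $k$ fixed, the sharp upper constant is $\sqrt k$ times larger.

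## 1 Introduction

A preference domain specifies which rankings of the candidates may appear in an election. In a single-crossing domain [14, 16], the rankings can be lined up, say from the most left-wing to the most right-wing one, so that the opinion on each pair of candidates changes at most once. Such a restriction guarantees transitive majorities, but a voter may have to settle for a ranking that only resembles his or her own. Faliszewski, Sornat, Szufa, and Wąs [11] measure how good this resemblance is, for a uniformly random voter, by the *outer diversity* of the domain.

In their experiments, single-crossingness is represented by the output of a particular sampler. There are, however, superexponentially many maximal single-crossing domains, and two other approaches to diversity do not separate them:

**Counting.** Each of these domains has $\binom m2+1$ rankings and orders every triple of candidates in exactly four ways.

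**Clustering.** All of them have the same $k$-Kemeny scores, and so the same inner diversity in the sense of [10] (see Remark 2.1).

We ask: *Which single-crossing domain should one choose to serve the voters best, which one is the worst, and where does a typical one lie?*

The closest earlier work is that of Faliszewski et al. [9]. They proved that outer diversity tends to zero for domains of polynomial size, including the single-crossing ones. They also found that, for up to nine candidates, the standard sampler and uniform sampling give nearly the same distribution of outer diversity. We are not aware of earlier results on the extremal domains. Our answer involves two constants,
$$
c_{\min}=\frac{\pi+2}{3\sqrt{2\pi}}\approx0.684,\qquad c_{\max}=\frac{8}{3\sqrt{2\pi}}\approx1.064 .
$$
We obtain the following results, all for $m\to\infty$:

1. The outer diversity of a maximal single-crossing domain lies between $(c_{\min}-o(1))/\sqrt m$ and $(c_{\max}+o(1))/\sqrt m$. We characterize when each bound is attained, and in both cases we find the limiting distribution of the distance to the domain (Theorem 4.3).

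2. Bubble sort attains the upper bound, a uniformly random maximal domain attains the lower one, and every constant in between occurs (Theorem 5.1 and Corollary 5.2). In fact, a suitable single-crossing domain of just *four* rankings is more diverse than almost all maximal ones (Corollary 5.3).

3. With high probability, the two random single-crossing domains used in [11] stay a constant factor away from both extremes (Theorem 5.5). Hence the agreement between the two sampling methods observed in [9] does not persist for large $m$.

4. For fixed $k$, the highest outer diversity of a domain single-crossing on a product of $k$ trees is $(c_{\max}+o(1))\sqrt{k/m}$, and grids attain it (Theorem 6.1).

The main message is that choosing a maximal single-crossing domain uniformly at random is, to first order, the worst possible choice. The best one is more diverse by a factor of $8/(\pi+2)\approx1.56$.

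The claims about the two sampling methods combine our characterization with the limit theorems of Dauvergne [6] and of Angel, Holroyd, and Romik [1]. Other sources are credited where we use them.

## 2 Preliminaries

By a *sequence of domains* $(D_m)$ we mean one where $D_m$ has $m$ candidates and $m$ ranges over an arbitrary infinite set of integers. An event holds *with high probability* if its probability tends to $1$ as $m\to\infty$. We write $|\cdot|$ for the Euclidean norm of a vector and $y_+$ for $\max(y,0)$.

### 2.1 Rankings and Outer Diversity

Let $C=\{c_1,\dots,c_m\}$, where $m\ge4$, and let $N=\binom m2$. A domain $D$ is a nonempty set of rankings of $C$. The position of candidate $c$ in ranking $v$ is $\mathrm{pos}_v(c)$, with $1$ being the top. We write $\mathrm{swap}(u,v)$ for the number of pairs that $u$ and $v$ order differently, and we let $\tau(u,v)=1-2\,\mathrm{swap}(u,v)/N$. For a uniformly random ranking $u$, the definition from [11] reads
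$$
\operatorname{out-div}(D)=\mathbb E\max_{v\in D}\tau(u,v).
$$
We mostly work with the random variable
$$
Z_D=\tfrac32\sqrt m\,\max_{v\in D}\tau(u,v),\qquad\text{so that}\qquad \sqrt m\operatorname{out-div}(D)=\tfrac23\,\mathbb EZ_D .
$$
Its distribution is an affine image of the histogram of swap distances to $D$.

### 2.2 Single-Crossing Domains

A domain is *single-crossing* if its rankings can be listed so that each pair of candidates changes its order at most once. Every such domain extends to a maximal one, $v_0,\dots,v_N$. There, *step* $i$ turns $v_{i-1}$ into $v_i$ by swapping two adjacent candidates, and each pair is swapped exactly once. We name the candidates so that $v_0$ is $c_1\succ\dots\succ c_m$. Maximal single-crossing domains are then the same objects as *sorting networks*. We consider four of them:

1. **SC/unif** is chosen uniformly at random.
2. **SC** is produced by the sampler of Szufa et al. [18]. In each step it swaps a uniformly random adjacent pair among those not yet swapped.
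3. **1D-Int.** is the 1D-Euclidean domain of candidates placed independently and uniformly in $[-1,1]$.
4. **SC/bub** is traced by bubble sort. For $a=1,\dots,m-1$ in turn, candidate $c_a$ moves down past $c_{a+1},\dots,c_m$.

Here a *1D-Euclidean* domain consists of the strict rankings of the candidates by their distance from a point on the line. If the midpoints of all pairs of candidates are distinct, then it is a maximal single-crossing domain, and every top segment of each of its rankings is an interval of $v_0$. Placing $c_a$ at $-2^{-a}$ gives SC/bub.

**Remark 2.1.** The $k$-Kemeny score of $D$ is the least total swap distance from the members of $D$ to their nearest among $k$ freely chosen centers. In any subset of $\{v_0,\dots,v_N\}$, a member with median index agrees with a weak majority on every pair, so it is an optimal center for this subset. Thus the centers may be taken from $D$. Since $\mathrm{swap}(v_i,v_j)=|i-j|$, the score depends only on $m$ and $k$.

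### 2.3 Gaussian Processes

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Let $\chi_k$ be the length of a standard Gaussian vector in $\mathbb R^k$. We have $\mathbb E\chi_1=\sqrt{2/\pi}$, $\mathbb E\chi_2=\sqrt{\pi/2}$, and $\mathbb E\chi_3=2\sqrt{2/\pi}$, so
$$
c_{\min}=\tfrac23\cdot\tfrac12(\mathbb E\chi_1+\mathbb E\chi_2),\qquad c_{\max}=\tfrac23\,\mathbb E\chi_3 .
$$
We use two classic comparison theorems [19, Section 7.2]. Let $X$ and $X'$ be centered Gaussian processes on the same index set, either finite or a compact interval on which they are continuous. Suppose that $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$. The *Sudakov–Fernique inequality* says that $\mathbb E\max X\le\mathbb E\max X'$. If also $\mathbb EX_s^2=\mathbb E(X'_s)^2$ for all $s$, then *Slepian's inequality* says that $\mathbb P(\max X>r)\le\mathbb P(\max X'>r)$ for all $r$.

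## 3 From Domains to Gaussian Processes

We represent a ranking $v$ by its centered and normalized vector of Borda scores, $p_v\in\mathbb R^C$:
$$
p_v(c)=\alpha\Big(\frac{m+1}2-\mathrm{pos}_v(c)\Big),\qquad \alpha=\sqrt{\frac{12}{m(m^2-1)}} .
$$
Then $|p_v|=1$, and each entry has absolute value at most $\sqrt{3/m}$. Let $x=(x_c)_{c\in C}$ have independent entries, uniform on $[-\sqrt3,\sqrt3]$ and so of variance $1$. We generate the random ranking $u$ by sorting the candidates by decreasing $x_c$. Our first lemma is a uniform version of Hoeffding's projection [12].

**Lemma 3.1.** *If $|D_m|$ is bounded by a polynomial in $m$, then*
$$
\mathbb E\max_{v\in D_m}\big|\tfrac32\sqrt m\,\tau(u,v)-\langle x,p_v\rangle\big|\to0 .
$$

*Proof.* Let $h_{ab}=\operatorname{sgn}(x_a-x_b)-(x_a-x_b)/\sqrt3$. Then $|h_{ab}|\le1$, and $h_{ab}$ has mean zero conditionally on either one of $x_a$, $x_b$. Put $R_v=\sum_{a\succ_vb}h_{ab}$. Since $N\tau(u,v)=\sum_{a\succ_vb}\operatorname{sgn}(x_a-x_b)$, we get
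$$
\tfrac32\sqrt m\,\tau(u,v)=\sqrt{\tfrac{m+1}{m-1}}\,\langle x,p_v\rangle+\tfrac{3\sqrt m}{2N}R_v .
$$
As $|\langle x,p_v\rangle|\le\sqrt{3m}$, dropping the first coefficient costs $O(m^{-1/2})$.

Fix an even $q$ and expand $\mathbb ER_v^q$. A term vanishes if some candidate occurs in exactly one of its factors. Every other term involves at most $q$ candidates, so $\mathbb ER_v^q=O(m^q)$. Hence $\mathbb E\max_v|R_v|\le|D_m|^{1/q}\cdot O(m)$, which is $o(m^{3/2})$ for large enough $q$. ∎

Now fix a maximal single-crossing domain and write $p_i=p_{v_i}$. Each triple of candidates takes part in three swaps. Relating the Kendall and Spearman distances through triples is an old idea [8]. Here it shows that the path $p_0,\dots,p_N$ never forms an acute angle.

**Lemma 3.2.** *For $i\le j\le k$, the inner product $\langle p_j-p_i,p_k-p_j\rangle$ equals $\alpha^2$ times the number of triples that have exactly one swap among the steps $(i,j]$ and exactly one among the steps $(j,k]$.*

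*Proof.* A step that moves $b$ above $a$ adds $\alpha(e_b-e_a)$ to the vector, where $e_a,e_b$ are standard basis vectors. Swaps of disjoint pairs give orthogonal increments. Any two other distinct swaps lie in exactly one common triple. So we may expand the inner product triple by triple.

Suppose that $v_0$ ranks a triple as $a\succ b\succ c$. Its swaps occur in the order $ab,ac,bc$ or in the reverse order. The increment of the middle swap has inner product $\alpha^2$ with each of the other two, and these two have inner product $-\alpha^2$.

The triple contributes only if both periods contain one of its swaps. If each contains exactly one, then these two are consecutive among the three, and the contribution is $\alpha^2$. Otherwise it is $\alpha^2-\alpha^2=0$. ∎

We measure progress along the domain by the *clock* $s_i=|p_i-p_0|^2/4$. For $i\le j$, let $T(i,j)$ be the number of triples with one swap in each of the periods $(0,i]$, $(i,j]$, and $(j,N]$. Lemma 3.2, applied to the indices $0,i,j$, gives
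$$
|p_j-p_i|^2=4(s_j-s_i)-2\alpha^2\,T(i,j). \tag{1}
$$
In particular, $0=s_0<s_1<\dots<s_N=1$. The gaps $s_{i+1}-s_i=\langle p_0,p_i-p_{i+1}\rangle/2$ are at most $\alpha$, which tends to zero. We define a curve $p\colon[0,1]\to\mathbb R^C$ by $p(s_i)=p_i$ and linear interpolation.

**Proposition 3.3.** *Every sequence $(D_m)$ of maximal single-crossing domains has a subsequence along which the following hold, for some continuous, centered Gaussian process $X$ on $[0,1]$:*

1. *$\langle p(s),p(t)\rangle\to\mathbb EX_sX_t$ uniformly in $s,t$;*
2. *the process $s\mapsto\langle x,p(s)\rangle$ converges to $X$ in distribution in $C[0,1]$;*
3. *$Z_{D_m}\to\max X$ in distribution, and $\mathbb EZ_{D_m}\to\mathbb E\max X$.*

*Moreover, with $d^2(s,t)=\mathbb E(X_s-X_t)^2$, for all $a\le s\le t$ we have*
$$
\mathbb EX_s^2=1,\qquad d^2(0,s)=4s,\qquad d^2(a,t)\ge d^2(a,s)+d^2(s,t). \tag{2}
$$

*Proof.* By (1), the bound $|p(s)-p(t)|^2\le4|s-t|$ holds when $s,t$ are clock values, and hence also when they lie in one interpolation interval. Splitting $[s,t]$ into three parts gives the bound $12|s-t|$ in general. By the Arzelà–Ascoli theorem, the inner products converge uniformly along a subsequence.

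Since $\mathbb Ex_c^4\le3$, we have $\mathbb E\langle x,p(s)-p(t)\rangle^4\le3|p(s)-p(t)|^4=O(|s-t|^2)$. By the Kolmogorov–Chentsov theorem, the processes are tight and their maxima have bounded fourth moments. The entries of $p(s)$ tend to zero uniformly, so Lindeberg's central limit theorem gives Gaussian finite-dimensional limits. This proves the second claim.

The maximum of $\langle x,p(s)\rangle$ is attained at a clock value, so Lemma 3.1 gives the third claim. The analogues of (2) hold at the clock values, the last one by Lemma 3.2, and they pass to the limit. ∎

We call such an $X$ a *limit process* of the sequence. Note that $X_1=-X_0$, so $\max X\ge|X_0|$.

## 4 Most and Least Diverse Domains

### 4.1 Two Extremal Processes

Let $\theta(s)=\arccos(1-2s)$, so that $\theta(s_i)$ is the angle between $p_0$ and $p_i$. For a standard Brownian motion $B$ and independent standard normal $g_1,g_2$, define
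$$
Y_s=2B_s-B_1,\qquad H_s=g_1\cos\theta(s)+g_2\sin\theta(s).
$$
Both have variance $1$, and $\mathbb E(Y_s-Y_t)^2=4|s-t|$. Geometrically, $Y$ corresponds to a path whose angles are all right, and $H$ corresponds to half of a great circle.

The maximum of $H$ is $\sqrt{g_1^2+g_2^2}$ if $g_2>0$, and $|g_1|$ otherwise. Its law is therefore the equal mixture of the laws of $\chi_1$ and $\chi_2$. The maximum of $Y$ was studied by Slepian [17]. We derive the two facts about it that we need.

**Lemma 4.1.** *The maximum of $Y$ on $[0,1]$ is distributed as $\chi_3$. For all $\lambda\in[0,1]$ and $r>0$,*
$$
\mathbb P\big(\max_{[0,\lambda]}Y>r\big)\le2\lambda r\varphi(r)+\varphi(r)+2\bar\Phi(r).
$$

*Proof.* We may assume that $\lambda>0$. Write $Y_0=\xi-\eta$ and $Y_\lambda=\xi+\eta$, where $\xi=B_\lambda-B_1$ and $\eta=B_\lambda$ are independent, with variances $1-\lambda$ and $\lambda$. Some endpoint exceeds $r$ with probability at most $2\bar\Phi(r)$. Otherwise $|\eta|\le r-\xi$.

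Given such $\xi$ and $\eta$, the process on $[0,\lambda]$ is a Brownian bridge with variance rate $4$. It exceeds $r$ with probability $\exp\big(-((r-\xi)^2-\eta^2)/(2\lambda)\big)$. Let $\varphi_\lambda$ be the density of $\eta$. Integrating over $\eta$ and then over $\xi$, we get the contribution
$$
\mathbb E\big[2(r-\xi)_+\,\varphi_\lambda(r-\xi)\big]=2\varphi(r)\,\mathbb E\zeta_+ ,
$$
where $\zeta$ is normal with mean $\lambda r$ and variance $\lambda(1-\lambda)$. As $\mathbb E\zeta_+\le\lambda r+\frac12$, the bound follows.

For $\lambda=1$ we have $\xi=0$ and $\zeta=r$. The probability is then exactly $2\bar\Phi(r)+2r\varphi(r)=\mathbb P(\chi_3>r)$. ∎

**Proposition 4.2.** *For every limit process $X$ and every $r>0$,*
$$
\mathbb P(\max H>r)\le\mathbb P(\max X>r)\le\mathbb P(\max Y>r).
$$
*If $\mathbb E\max X=\mathbb E\max Y$, then $X$ has the law of $Y$. If $\mathbb E\max X=\mathbb E\max H$, then $X$ has the law of $H$.*

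*Proof. Upper bound.* Fix $a\le b$ and put $\ell(s)=d^2(a,s)/4\in[0,1]$ for $s\in[a,b]$. By (2), the function $\ell$ is nondecreasing, and $d^2(s,t)\le4(\ell(t)-\ell(s))$ for $a\le s\le t\le b$. Slepian's inequality for $X_s$ and $Y_{\ell(s)}$ gives
$$
\mathbb P\big(\max_{[a,b]}X>r\big)\le\mathbb P\big(\max_{[0,\,d^2(a,b)/4]}Y>r\big). \tag{3}
$$
Taking $[a,b]=[0,1]$ proves the upper bound.

If $X$ does not have the law of $Y$, then $d^2(a,b)=4(b-a-\delta)$ for some $a<b$ and $\delta>0$. We also have $d^2(0,a)=4a$ and, since $X_1=-X_0$, $d^2(b,1)=4(1-b)$. Apply (3) and Lemma 4.1 to each of $[0,a]$, $[a,b]$, and $[b,1]$. Adding the bounds, we get
$$
\mathbb P(\max X>r)\le2(1-\delta)r\varphi(r)+3\varphi(r)+6\bar\Phi(r).
$$
For all large $r$ this is less than $2r\varphi(r)\le\mathbb P(\max Y>r)$. Integrating over $r>0$ gives $\mathbb E\max X<\mathbb E\max Y$.

*Lower bound.* By (2), $\mathbb EX_0X_s=\cos\theta(s)$. So for $0<s<1$ we can write
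$$
X_s=X_0\cos\theta(s)+W_s\sin\theta(s),
$$
where $W$ is a centered Gaussian process of variance $1$, independent of $X_0$. We compare $X$ conditioned on $X_0=y$ with $H$ conditioned on $g_1=y$. If $r<|y|$, then both maxima exceed $r$.

If $r>|y|$, put $\rho=\sqrt{r^2-y^2}$ and $s^*=(1-y/r)/2$. Then $X_{s^*}=(y^2+\rho W_{s^*})/r$, so $X_{s^*}>r$ exactly if $W_{s^*}>\rho$. Hence $\max X>r$ has conditional probability at least $\bar\Phi(\rho)$. For $H$ the conditional probability is exactly $\bar\Phi(\rho)$, because $\max H>r$ is equivalent to $g_2>\rho$. This proves the lower bound.

If $X$ does not have the law of $H$, then some $W_s$ is not almost surely equal to $W_{1/2}=X_{1/2}$. By continuity, $\mathbb EW_sW_{1/2}<1$ for all $s$ in some nonempty open interval $J$. Whenever $s^*\in J$, the event $\{W_{s^*}\le\rho,\ W_{1/2}>r\}$ has positive probability, so the conditional inequality is strict. The pairs $(y,r)$ with $r>|y|$ and $s^*\in J$ form a nonempty open set. Integrating gives $\mathbb E\max X>\mathbb E\max H$. ∎

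### 4.2 Characterization of the Extremes

The next two parameters say how far a domain is from each of the two geometries.

**Definition 4.1.** For a maximal single-crossing domain $D$, let
$$
\operatorname{split}(D)=\max_{i\le j}\frac{T(i,j)}{\binom m3},\qquad
\operatorname{bend}(D)=\min_f\max_i\big|p_i-p_0\cos\theta(s_i)-f\sin\theta(s_i)\big|,
$$
where $f$ ranges over the unit vectors orthogonal to $p_0$.

A small split means that, however we cut the domain into three consecutive periods, almost every triple has two swaps in the same period. A small bend means that the Borda vectors stay close to half of a great circle.

**Theorem 4.3.** *Let $(D_m)$ be a sequence of maximal single-crossing domains. Then:*

1. *$c_{\min}-o(1)\le\sqrt m\operatorname{out-div}(D_m)\le c_{\max}+o(1)$.*
2. *$\sqrt m\operatorname{out-div}(D_m)\to c_{\max}$ if and only if $\operatorname{split}(D_m)\to0$. In this case $Z_{D_m}$ converges in distribution to $\chi_3$.*
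3. *$\sqrt m\operatorname{out-div}(D_m)\to c_{\min}$ if and only if $\operatorname{bend}(D_m)\to0$. In this case $Z_{D_m}$ converges in distribution to the equal mixture of $\chi_1$ and $\chi_2$.*

*Proof.* By Proposition 3.3, every subsequence has a further subsequence with a limit process $X$, and it suffices to prove the claims along the latter. There $\sqrt m\operatorname{out-div}(D_m)\to\frac23\mathbb E\max X$. By Proposition 4.2, this limit lies in $[c_{\min},c_{\max}]$. It equals $c_{\max}$ exactly if $X$ has the law of $Y$, and $c_{\min}$ exactly if $X$ has the law of $H$. It remains to translate these two conditions.

Since $2\alpha^2\binom m3=4\,\frac{m-2}{m+1}$, identity (1) gives
$$
4\operatorname{split}(D_m)\to\max_{s\le t}\big(4(t-s)-d^2(s,t)\big).
$$
The maximized expression is nonnegative, and it vanishes everywhere exactly if $X$ has the law of $Y$.

If $\operatorname{bend}(D_m)\to0$, then $\mathbb EX_sX_t=\cos(\theta(s)-\theta(t))$, which is the covariance of $H$. Conversely, suppose that $X$ has this covariance. Choose $j=j(m)$ with $s_j\to\frac12$. By uniform convergence of the inner products, $|p_i-p_0\cos\theta(s_i)-p_j\sin\theta(s_i)|^2\to0$ uniformly in $i$. As $\langle p_0,p_j\rangle\to0$, the vector $p_j$ is within $o(1)$ of a unit vector orthogonal to $p_0$. Hence $\operatorname{bend}(D_m)\to0$. ∎

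**Remark 4.1.** Since $m$ may range over any infinite set, the equivalences are uniform. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $m$:

- $\operatorname{bend}(D)\le\delta$ implies $\sqrt m\operatorname{out-div}(D)\le c_{\min}+\varepsilon$;
- $\operatorname{bend}(D)\ge\varepsilon$ implies $\sqrt m\operatorname{out-div}(D)\ge c_{\min}+\delta$.

Otherwise, counterexamples would form a sequence that contradicts the theorem. The analogous statements hold for split and $c_{\max}$.

## 5 Analysis of the Domains

### 5.1 Bubble Sort and Uniformly Random Domains

Dauvergne [6, Theorem 4] proved the great circle conjecture of Angel, Holroyd, Romik, and Virág [2]. It says that the position vectors of a uniformly random sorting network stay within $\ell_\infty$-distance $o(m)$, in probability, of a random half great circle that has the same endpoints and is traversed at constant speed. After normalization, this gives for SC/unif a random unit vector $f\perp p_0$ such that
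$$
\max_i\big|p_i-p_0\cos(\pi i/N)-f\sin(\pi i/N)\big|\to0\quad\text{in probability.} \tag{4}
$$
The limiting path is already known to be extremal in another sense, as it minimizes Dirichlet energy [15].

**Theorem 5.1.** *We have $\sqrt m\operatorname{out-div}(\mathrm{SC/bub})\to c_{\max}$. Further, $\sqrt m\operatorname{out-div}(\mathrm{SC/unif})\to c_{\min}$ in probability.*

*Proof.* In SC/bub, the first two swaps of a triple occur during the descent of its lowest-indexed candidate. If the triple is counted in $T(i,j)$, then this descent includes step $i$. So all such triples share a candidate, and the split is at most $\binom{m-1}2/\binom m3=3/m$. Theorem 4.3 gives the first claim.

For SC/unif, take inner products with $p_0$ in (4). Since $\arccos$ is uniformly continuous, we get
$$
\max_i|\theta(s_i)-\pi i/N|\to0\quad\text{in probability.} \tag{5}
$$
By (4) and (5), the bend tends to zero in probability, and Remark 4.1 applies. ∎

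**Corollary 5.2.** *For every $c\in[c_{\min},c_{\max}]$ there are maximal single-crossing domains $D_4,D_5,\dots$ with $\sqrt m\operatorname{out-div}(D_m)\to c$.*

*Proof.* By the word property of Coxeter groups [3, Theorem 3.3.1], any two sorting networks are connected by moves of two kinds. One exchanges two consecutive swaps of disjoint pairs. The other reverses the order of three consecutive swaps within a triple.

Each ranking removed or added by a move is at swap distance $1$ from a ranking that the move preserves. So a move changes the distance from any ranking to the domain by at most $1$, and outer diversity by at most $2/N=o(m^{-1/2})$. It suffices to walk from a least diverse domain to SC/bub and stop at the value nearest to $c/\sqrt m$. ∎

**Corollary 5.3.** *There are single-crossing domains $F_m$, of four rankings each, such that $\operatorname{out-div}(F_m)>\operatorname{out-div}(\mathrm{SC/unif})$ with high probability.*

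*Proof.* Let $F_m$ consist of the rankings of SC/bub whose clock values are nearest to $0,\frac13,\frac23,1$. All limit processes of SC/bub have the law of $Y$. So Lemma 3.1 and Proposition 3.3 give $\mathbb EZ_{F_m}\to2\,\mathbb E\max_{0\le j\le3}B_{j/3}$.

Kac's formula [13] says that a random walk with i.i.d. integrable steps and $S_0=0$ satisfies $\mathbb E\max_{j\le n}S_j=\sum_{j=1}^n\mathbb E(S_j)_+/j$. Hence
$$
\sqrt m\operatorname{out-div}(F_m)\to\frac{4}{3\sqrt{6\pi}}\Big(1+\frac1{\sqrt2}+\frac1{\sqrt3}\Big)>0.70>c_{\min}.\qquad∎
$$

### 5.2 Domains Used in Experiments

To show that a domain is not among the least diverse ones, we only need to inspect one of its rankings. Let $\mu(v_j)$ be the uniform distribution on the $m$ points
$$
\big(2\,\mathrm{pos}_{v_0}(c)/m-1,\ 2\,\mathrm{pos}_{v_j}(c)/m-1\big),\qquad c\in C.
$$
The next lemma adapts an argument from [2] to our notion of closeness to a great circle.

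**Lemma 5.4.** *Suppose that $\operatorname{bend}(D_m)\to0$ and that $j=j(m)$ satisfies $\theta(s_j)\to\vartheta$. Then every weak limit point of $\mu(v_j)$ is the law of $(U,\ U\cos\vartheta+V\sin\vartheta)$, where $U$ is uniform on $[-1,1]$ and the law of $(U,V)$ is invariant under rotations and reflections.*

*Proof.* Let $f$ attain the bend, and consider the point $-\sqrt{m/3}\,(p_0(c),f(c))$ for a uniformly random $c$. Its second moments are bounded, so along a subsequence it converges in distribution to some $(U,V)$.

For any $\psi\in[0,\pi]$, choose $i$ with $\theta(s_i)\to\psi$. Then $|p_i-p_0\cos\psi-f\sin\psi|\to0$. Also, $-\sqrt{m/3}\,p_i(c)=2\,\mathrm{pos}_{v_i}(c)/m-1+o(1)$. So $U\cos\psi+V\sin\psi$ is uniform on $[-1,1]$ for every $\psi$, and the Cramér–Wold theorem gives the invariance. Taking $i=j$ identifies the limit of $\mu(v_j)$. ∎

The sampler that defines SC is the jump chain of the *oriented swap process*, in which every adjacent pair not yet swapped is swapped at rate $1$. We use two results of Angel, Holroyd, and Romik [1]:

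- The time at which the process ends, divided by $m$, tends to $2$ in probability (their Theorem 1.5).
- For the ranking $v$ at time $3m/2$, the measure $\mu(v)$ converges weakly, in probability, to a deterministic measure $\kappa$. This measure gives mass $1-\sqrt3/2$ to the antidiagonal $\{(y,-y)\}$ (their Theorem 1.2 with $s=3/2$).

**Theorem 5.5.** *There is $\delta>0$ such that, for $D\in\{\mathrm{SC},\ \text{1D-Int.}\}$, with high probability*
$$
c_{\min}+\delta\le\sqrt m\operatorname{out-div}(D)\le c_{\max}-\delta .
$$
*For all large $m$, the lower bound holds for every 1D-Euclidean domain with distinct midpoints.*

*Proof.* By Remark 4.1, it suffices to bound bend and split away from zero.

*Bend of SC.* Suppose that no $\varepsilon>0$ satisfies $\operatorname{bend}(\mathrm{SC})\ge\varepsilon$ with high probability. Then we can pick a deterministic sequence of outcomes with bend tending to zero and with rankings $v_j$ such that $\mu(v_j)\to\kappa$. Along a subsequence, $\theta(s_j)$ converges to some $\vartheta$.

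By Lemma 5.4, the mass of the antidiagonal under $\kappa$ is $\mathbb P(U(1+\cos\vartheta)+V\sin\vartheta=0)$. This is $1$ if $\vartheta=\pi$. Otherwise it is $0$, since a nonzero linear form in $(U,V)$ is uniform on an interval. Neither value equals $1-\sqrt3/2$.

*Bend of 1D-Euclidean domains.* Suppose that the bend tends to zero along a sequence of such domains, and take $j$ with $s_j\to\frac12$. Along a subsequence, $\mu(v_j)$ converges to the law of $(U,V)$. The top half of $v_j$ is an interval of $v_0$, and we may assume that its rescaled positions converge to an interval $[a,a+1]\subseteq[-1,1]$. Then $\mathbb P(a<U<a+1,\ V>0)=0$. By reflection invariance, however, this probability is $\frac14$.

*Split.* Let $k=245$. Suppose that there are indices $0=i_0\le\dots\le i_k=N$ such that each candidate takes part in at most $7m/k$ swaps in each period $(i_{l-1},i_l]$. Then
$$
\sum_{l=1}^k|p_{i_l}-p_{i_{l-1}}|^2\le k\,\alpha^2m\,(7m/k)^2\le13\cdot49/k<3 .
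$$
Summing (1) over the periods gives $\sum_l2\alpha^2T(i_{l-1},i_l)>1$, so the split exceeds $1/(4k)$. It remains to find such periods with high probability.

For SC, cut the time interval $[0,3m]$ into $k$ equal parts. With high probability the process has ended by time $3m$. Each candidate is swapped at rate at most $2$, so its number of swaps in one part is dominated by a Poisson variable of mean $6m/k$. This variable exceeds $7m/k$ with exponentially small probability, and a union bound applies.

For 1D-Int., move the voter from $-1$ to $1$ in $k$ equal stages. In one stage, a given candidate is swapped only with candidates from an interval of length $4/k$. By the Glivenko–Cantelli theorem, with high probability every such interval holds at most $3m/k$ candidates. ∎

By Theorems 5.1 and 5.5, the Kolmogorov–Smirnov distance between the distributions of $\operatorname{out-div}(\mathrm{SC})$ and $\operatorname{out-div}(\mathrm{SC/unif})$ tends to $1$. For $m\le9$ it was reported to be close to $0$ [9, Section 3.2]. Larger experiments are feasible, because uniform sorting networks can be sampled in polynomial time using the Edelman–Greene bijection with Young tableaux, as in [2].

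### 5.3 Popularity

In [11], the *popularity* $\mathrm{pop}(v)$ of $v\in D$ is the number of rankings whose closest member of $D$ is $v$, with ties shared equally. At the two extremes it is distributed quite differently.

**Proposition 5.6.** *Fix $t\in(0,1)$ and a sequence $(D_m)$ of maximal single-crossing domains. Then*
$$
\frac1{m!}\sum_{i:\ \theta(s_i)\le\pi t}\mathrm{pop}(v_i)\ \to\
\begin{cases}t&\text{if }\operatorname{split}(D_m)\to0,\\[2pt] \frac14+\frac t2&\text{if }\operatorname{bend}(D_m)\to0.\end{cases}
$$

*Proof.* Let $v_I$ be a member closest to $u$, with ties broken uniformly. The left-hand side is $\mathbb P(\theta(s_I)\le\pi t)$. By Lemma 3.1, $s_I$ maximizes $\langle x,p(s)\rangle$ up to an error that tends to zero in probability. Both $Y$ and $H$ almost surely have a unique maximizer, so by Proposition 3.3, $s_I$ converges to it in distribution.

For $Y$ this is the maximizer of $B$. By Lévy's arcsine law, it is at most $s$ with probability $\frac2\pi\arcsin\sqrt s=\theta(s)/\pi$. For $H$, the maximizing angle is uniform on $[0,\pi]$ when $g_2>0$. Otherwise it is $0$ or $\pi$, with equal probability. ∎

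Together with (5), this describes a typical maximal single-crossing domain. In the limit, half of the popularity goes to a vanishing fraction of the rankings at its two ends, and the other half is spread evenly along it.

## 6 Single-Crossing Domains on Trees and Grids

A set of vertices of a graph is *convex* if it contains all shortest paths between its members. A domain $D$ is *single-crossing on a graph* $G$ if there is a map $z\mapsto v_z$ from the vertices of $G$ onto $D$ such that $\{z: a\succ_{v_z}b\}$ is convex for all candidates $a\ne b$ (see [5, 7]). Paths give ordinary single-crossing domains. We consider Cartesian products of $k$ trees, which include trees and $k$-dimensional grids. To first order, branching does not raise the maximal diversity, while dimension does.

**Theorem 6.1.** *Fix $k\ge1$. The highest outer diversity of a domain over $m$ candidates that is single-crossing on a product of $k$ trees is $(c_{\max}+o(1))\sqrt{k/m}$. The same holds for products of $k$ paths.*

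The proof uses two lemmas. The first one replaces the clock. Recall that a *Condorcet cycle* consists of three rankings that order some triple as $abc$, $bca$, and $cab$.

**Lemma 6.2.** *If $D$ contains no Condorcet cycle, then the pairs of candidates can be given nonnegative weights that sum to $4$ and have the following property. For all $v,w\in D$, the total weight of the pairs on which $v$ and $w$ disagree is at least $|p_v-p_w|^2$.*

*Proof.* Let $t(v,w)$ count the triples within which $v$ and $w$ disagree on at least two pairs. Join $v$ to $w$ by a shortest sequence of adjacent swaps and expand as in Lemma 3.2. Each swap contributes $2\alpha^2$. The cross terms of each triple with two or three swaps also contribute $2\alpha^2$. Hence
$$
|p_v-p_w|^2=2\alpha^2\big(\mathrm{swap}(v,w)+t(v,w)\big).
$$

The six orders of a triple form a hexagon under adjacent swaps, and each of its three pairs cuts the hexagon into two arcs of three orders. The two Condorcet cycles are the two sets of alternate vertices. The domain omits an order from each, and these two orders are adjacent or opposite. In both cases, some pair cuts the hexagon so that each arc has an omitted endpoint. We assign the triple to this pair.

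If $v,w\in D$ agree on the assigned pair, then they disagree on at most one pair of the triple. So it suffices to give each pair the weight $2\alpha^2(1+n)$, where $n$ is the number of triples assigned to it. The weights sum to $2\alpha^2\big(\binom m2+\binom m3\big)=4$. ∎

By *Brownian motion on a tree* with given edge lengths we mean the continuous process that is zero at a chosen point and has independent Brownian increments along the edges. Its expected maximum does not depend on the chosen point, since changing the point subtracts a centered variable.

**Lemma 6.3.** *Brownian motion on a finite tree of total length $L$ has expected maximum at most $\sqrt{2L/\pi}$.*

*Proof.* For a path, equality holds by the reflection principle. We proceed by induction on the number of leaves. Take a leaf and the path from it to the nearest vertex $o$ of degree at least three. Let the process be zero at $o$. Let $S$ be its maximum on this path and $R$ its value at the leaf. Let $A$ be its maximum on one other branch at $o$, and $A'$ its maximum on all the remaining branches.

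Detach the branch corresponding to $A$ and reattach it at the leaf. This preserves the total length and reduces the number of leaves. The maximum changes from $\max(S,A,A')$ to $\max(S,R+A,A')$.

Condition on $(A,A')$, which is independent of $(S,R)$. If $A\le A'$, then the maximum does not decrease. If $A>A'$, then the old maximum is $\max(S,A)$, and the new one is at least $R+\max(S-R,A)$. These two have the same expectation, because $\mathbb ER=0$ and, by time reversal, $S-R$ is distributed as $S$. ∎

*Proof of Theorem 6.1. Upper bound.* Let $D$ be single-crossing on a product of $k$ trees. Any three vertices have a coordinatewise median, which lies on a shortest path between each two of them. By convexity, its ranking agrees with the majority of their three rankings on every pair. So $D$ has no Condorcet cycle, and Lemma 6.2 applies.

Convex sets in a product of trees are products of subtrees. If such a set and its complement are both convex and nonempty, then they are the two sides of one edge of one factor. Thus every pair of candidates whose order varies in $D$ is associated with one such edge. In particular, $|D|\le(N+1)^k$.

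Let the length of an edge be the total weight of its pairs. The total lengths $L_1,\dots,L_k$ of the factors sum to at most $4$. Run independent Brownian motions on the factors and add them. The increment of this process between $z$ and $z'$ has variance equal to the weight of the pairs on which $v_z$ and $v_{z'}$ disagree. For a standard Gaussian vector $g\in\mathbb R^C$, the Sudakov–Fernique inequality and Lemma 6.3 give
$$
\mathbb E\max_{v\in D}\langle g,p_v\rangle\le\sum_{j=1}^k\sqrt{2L_j/\pi}\le\sqrt k\,\mathbb E\chi_3 .
$$

We pass from $g$ to $x$ by Lindeberg's method, as in [4]. Let $\gamma=m^{1/6}$ and
$$
F(y)=\gamma^{-1}\log\sum_{v\in D}e^{\gamma\langle y,p_v\rangle}.
$$
This function differs from $\max_v\langle y,p_v\rangle$ by at most $\gamma^{-1}\log|D|=o(1)$. Its third derivative in $y_c$ is $\gamma^2$ times a third central moment of the numbers $p_v(c)$, so it is $O(\gamma^2m^{-3/2})$. The variables $g_c$ and $x_c$ have equal first and second moments. By Taylor's formula, replacing the coordinates one at a time changes $\mathbb EF$ by $O(\gamma^2m^{-1/2})=o(1)$ in total. Lemma 3.1 now yields $\mathbb EZ_D\le\sqrt k\,\mathbb E\chi_3+o(1)$.

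*Lower bound.* For $Q\subseteq\{1,\dots,m-1\}$, let $v_Q$ rank each $c_a$ below all of $c_{a+1},\dots,c_m$ if $a\in Q$, and above all of them otherwise. These rankings form the caterpillar group-separable domain, GS/cat in [11]. Split $\{1,\dots,m-1\}$ into residue classes modulo $k$. Let $D$ consist of those $v_Q$ for which $Q$ meets every class in an initial segment. The order of each pair is decided by a threshold on the length of one segment, so $D$ is single-crossing on a product of $k$ paths.

Put $\Delta_a=\sum_{b>a}\operatorname{sgn}(x_{c_b}-x_{c_a})$. Then
$$
N\tau(u,v_Q)=2\sum_{a\in Q}\Delta_a-\sum_{a<m}\Delta_a .
$$
The $\Delta_a$ are functions of the successive relative ranks in a uniformly random permutation, so they are independent. They are centered, bounded by $m$, and have variances $(m-a)(m-a+2)/3$. Each class thus has total variance $(1+o(1))\,m^3/(9k)$.

By Donsker's theorem for triangular arrays, with uniform integrability from Doob's inequality, the largest partial sum within a class has expectation $(1+o(1))\sqrt{2/\pi}\;m^{3/2}/(3\sqrt k)$. The $k$ segments can be chosen separately, so
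$$
\operatorname{out-div}(D)=(1+o(1))\,\frac{2k}{N}\sqrt{\frac2\pi}\,\frac{m^{3/2}}{3\sqrt k}=(c_{\max}+o(1))\sqrt{\frac km}.\qquad∎
$$

## 7 Conclusions

Outer diversity separates maximal single-crossing domains that neither size nor inner diversity can tell apart. For many candidates, almost all of them sit at the bottom of the possible range, bubble sort sits at the top, and the domains used in experiments lie strictly between. The choice of a sampler therefore matters in large experiments.

Our results are asymptotic. We give no convergence rates and no explicit value for the gap $\delta$ in Theorem 5.5. For few candidates the lower-order terms are not negligible: the value $0.378$ reported in [11] for 1D-Int. with eight candidates exceeds $c_{\max}/\sqrt8\approx0.376$. Natural next steps are to find the exact extremal domains for each $m$, and the least limiting constant among 1D-Euclidean domains with distinct midpoints.
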